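\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bbA}{{\mathbb A}}
\newcommand{\bbB}{{\mathbb B}}
\newcommand{\bbC}{{\mathbb C}}
\newcommand{\bbE}{{\mathbb E}}
\newcommand{\bbG}{{\mathbb G}}
\newcommand{\bbI}{{\mathbb I}}
\newcommand{\bbN}{{\mathbb N}}
\newcommand{\bbP}{{\mathbb P}}
\newcommand{\bbS}{{\mathbb S}}
\newcommand{\bbT}{{\mathbb T}}
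\newcommand{\bbW}{{\mathbb W}}
\newcommand{\LN}{{\mathbb L}_N}
\newcommand{\HN}{{\mathbb H}_N}
\newcommand{\GN}{\bbG_N}
\newcommand{\TN}{\bbT_N}
\newcommand{\PN}{\bbP_N}
\newcommand{\Ps}{{\mathcal P}_s}
\newcommand{\bc}{{\mathbf c}}
\newcommand{\bfe}{{\mathbf e}}
\newcommand{\bj}{{\mathbf j}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bw}{{\mathbf w}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\bF}{{\mathbf F}}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Runge-Kutta schemes on a square]{Runge-Kutta schemes on a square:\\ the dissipative resolvent test fails\\ and stability is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 65M12; Secondary 65M20, 47A10, 03D35}
\keywords{$\ell^2$-stability, resolvent condition, Runge-Kutta methods, method of lines, symmetrizers, corners, undecidability.}

\begin{abstract}
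We study explicit Runge-Kutta schemes, at a fixed small CFL number, for constant-coefficient transport systems in a square. The spatial discretizations are wide-stencil upwind differences, consistent with a well-posed problem, and each side taken alone satisfies an energy estimate. We show that such a scheme can satisfy Tadmor's dissipative resolvent condition of order $2r$ and be unstable, which answers his question. For suitable methods and CFL numbers, the growth exponent comes arbitrarily close to the upper bound $1-1/(2r)$. We also give a stable scheme which has no uniform symmetrizer. Finally, we construct a single system, with one parameter in its boundary closure, for which no algorithm decides which rational parameter values give stability uniformly in the mesh.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction --- is there a test for stability?}

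The method of lines replaces a linear hyperbolic problem by a family of ODEs, $\dot\by=\LN\by$, whose dimension grows as the mesh is refined. An explicit $s$-stage Runge-Kutta (RK) method then produces the scheme
\begin{equation}\label{eq:RK}
\bu_{n+1}=\PN\bu_n,\qquad \PN:=\Ps(\Delta t\,\LN),\qquad \Ps(z)=1+z+a_2z^2+\dots+a_sz^s,
\end{equation}
with real $a_k$. We keep the ratio of time step to mesh size fixed. The scheme is \emph{stable} if
\begin{equation}\label{eq:stable}
\|\PN^n\|\leq K\qquad\text{for all } n \text{ and } N.
\end{equation}
Here $|\cdot|$ denotes the Euclidean norm and $\|\cdot\|$ the induced matrix norm. Since \eqref{eq:stable} involves all powers of infinitely many matrices, one looks for a test that is easier to check. Tadmor \cite{Tad2023} compared the available tests, and his discussion is our starting point.

\subsection{Resolvent conditions}
Stability implies the Kreiss condition
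\begin{equation}\label{eq:Kreiss}
\|(z\bbI-\PN)^{-1}\|\leq \frac{K}{|z|-1},\qquad |z|>1.
\end{equation}
Kreiss and Wu \cite{KW1993} showed that locally stable RK methods inherit such a bound from its semi-discrete form,
\begin{equation}\label{eq:Kreiss-L}
\|(z\bbI-\LN)^{-1}\|\leq \frac{K}{\Real z},\qquad \Real z>0.
\end{equation}
Condition \eqref{eq:Kreiss} implies stability in fixed dimension \cite{Kre1962}, but not for general matrices of growing dimension \cite{STW2003}. If $|z|-1$ is replaced by $|z-1|$, stability does follow \cite{Lyu1999,NZ1999}. That condition, however, confines the spectrum to a sector at $z=1$, which excludes the usual hyperbolic schemes. Between the two lies the \emph{dissipative resolvent condition of order $2r$},
\begin{equation}\label{eq:D}
\|(z\bbI-\PN)^{-1}\|\leq \frac{K}{\dist(z,\Omega_r)},\qquad z\notin\Omega_r:=\{w:\ |w|+\eta|w-1|^{2r}\leq 1\}.
\end{equation}
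Here $\eta>0$, and we take $r$ to be a positive integer, as in the dissipativity of Kreiss \cite{Kre1964}. Tadmor asked whether \eqref{eq:D} implies \eqref{eq:stable}, \cite[Remark 2.1]{Tad2023}.

\subsection{Symmetrizers}
A \emph{uniform symmetrizer} is a family of positive definite matrices $\HN$ with bounded condition numbers. The scheme is \emph{strongly stable} if $\PN^*\HN\PN\leq\HN$, and $\LN$ is \emph{negative} if
\begin{equation}\label{eq:negative}
\LN^*\HN+\HN\LN\leq 0,
\end{equation}
for some uniform symmetrizer. Let $W_{\HN}$ denote the numerical range in the $\HN$ inner product. Using the Crouzeix-Palencia theorem \cite{CP2017}, Tadmor proved that stability follows from
\begin{equation}\label{eq:range}
\Delta t\,W_{\HN}(\LN)\subset\{z:\ |\Ps(z)|\leq 1\}.
\end{equation}
In particular, the classical RK3 and RK4 methods are stable for all negative $\LN$ under a CFL condition. The remaining task is to find $\HN$ for the Toeplitz-like matrices of initial-boundary value problems, \cite[\S5.3]{Tad2023}.

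\subsection{Schemes with constant coefficients}
One may hope that the gaps between these notions close for actual difference schemes with constant coefficients. For periodic problems they do, by Fourier transform and the Kreiss matrix theorem. In a half-space there is the normal mode theory of \cite{GKS1972}, and its estimates are known to imply $\ell^2$-stability for large classes of schemes \cite{Wu1995,CG2011,Cou2015}. Trefethen \cite{Tre1984} and Kreiss and Wu \cite{KW1993} expected weaker conditions to suffice. Coulombel and Faye \cite{CF2023} confirmed this for a class of scalar dissipative schemes on the half-line. The next domain to consider is a rectangle.

\begin{quote}
Given the finitely many coefficients of a difference scheme on a square, can one tell whether its RK discretization is stable?
\end{quote}

\noindent
In general one cannot. We work with the \emph{admissible} schemes of Definition \ref{def:admissible}. They are consistent with decoupled transport equations with zero inflow data, and each of their four half-plane problems satisfies an energy estimate. The following statements hold for every method \eqref{eq:RK} at every sufficiently small CFL number.

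\smallskip\noindent
{\bf The dissipative resolvent condition does not imply stability} (Theorem \ref{thm:resolvent}). For every $r$ and every $K>1$, there is an admissible scheme with four components which satisfies \eqref{eq:D} with constant $K$, and whose powers grow like a power of $N$ in bounded time. Condition \eqref{eq:D} always gives $\|\PN^n\|\leq CKn^{1-1/(2r)}$. For a suitable method and CFL number, admissible schemes come arbitrarily close to this exponent.

\smallskip\noindent
{\bf Stability does not provide a symmetrizer} (Theorem \ref{thm:no-symmetrizer}). There is a stable admissible scheme with four components for which strong stability, \eqref{eq:negative} and \eqref{eq:range} all fail for every uniform symmetrizer.

\smallskip\noindent
{\bf Stability is undecidable} (Theorem \ref{thm:undecidable}). There is one admissible scheme whose boundary closure depends affinely on a parameter $\theta\in[0,1]$, and which satisfies \eqref{eq:D} uniformly in $\theta$, with the following property. At $\theta=10^{-k}$ it is strongly stable if the $k$-th Turing machine runs forever, and unstable if that machine halts.

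\smallskip
These schemes are built for the purpose, and the last one has a fixed but large number of components. Their wide stencils leave the sawtooth modes undamped, and the constructions use those modes. The failure of \eqref{eq:D} does not depend on this feature. In Proposition \ref{prop:upwind} it occurs for the standard upwind scheme, at the price of a differential problem which is itself ill-posed in $L^2$.

\subsection{Earlier ideas used here}
Amplification of waves by repeated reflection near a corner was found by Osher \cite{Osh1973} and by Sarason and Smoller \cite{SS1974}. We arrange such reflections so that a difference scheme contains known counterexamples of operator theory. One is a variant of the Kreiss bounded weighted shift of Bonilla and M\"uller \cite{BM2021}. The other is the operator of Foguel \cite{Fog1964}, which was analyzed by Lebow \cite{Leb1968} and adapted to semigroups by Packel \cite{Pac1969}. The computation uses counter machines \cite{Min1967}, in the arithmetic form of Conway \cite{Con1972}, made reversible as in \cite{Ben1973,Mor1996}.

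The closest undecidability result that we know is Gamarnik's \cite{Gam2002}, for the stability of random walks in an orthant; there too the boundary performs the tests of a counter machine. Related results concern products of matrices \cite{BT2000} and the spectral gap of lattice Hamiltonians \cite{CPW2015}. We know of no earlier result of this kind for the stability of difference schemes.

\section{Difference schemes that follow rays}

Throughout, $\bbN=\{1,2,\dots\}$, $N$ is large, and $C,c$ denote positive constants independent of $N$ and $n$.

\subsection{Admissible schemes}
Consider finitely many decoupled transport equations,
\begin{equation}\label{eq:pde}
\partial_t y^\alpha+\bc_\alpha\cdot\nabla y^\alpha=0\ \text{ in }(0,1)^2,\qquad y^\alpha=0\ \text{ on the inflow sides},
\end{equation}
where both entries of each velocity $\bc_\alpha$ are nonzero integers. The $L^2$-norm of a solution does not increase. On the grid $\bj\in\{1,\dots,2N\}^2$, with mesh size $h=1/(2N)$, we take upwind differences along the characteristics,
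\begin{equation}\label{eq:scheme}
\frac{\textnormal{d}}{\textnormal{d}t}y^\alpha_{\bj}=\frac{y^\alpha_{\bj-2\bc_\alpha}-y^\alpha_{\bj}}{2h}.
\end{equation}
When $\bj-2\bc_\alpha$ lies outside the grid, the missing \emph{ghost value} is supplied by a boundary closure. Thus
\[
\LN=N(\GN-\bbI),
\]
where $\GN$ returns the upwind value or the ghost value. The \emph{layer} of a side consists of the unknowns $y^\alpha_\bj$ for which one of the points $\bj\pm2\bc_\alpha$ lies beyond that side.

\begin{definition}[{\bf Admissible schemes}]\label{def:admissible}
The scheme \eqref{eq:scheme} is \emph{admissible} if its closure has the following two properties.
\begin{enumerate}
\item[(i)] Each ghost value is a linear combination of differences between adjacent grid values, taken within a bounded number of cells. The coefficients do not depend on $N$. Outside a bounded number of cells at the corners, they do not depend on the position along the side.
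\item[(ii)] For each side there are positive constant weights, one for each component, such that the half-plane problem bounded by that side satisfies
\[
\Real\langle\LN\by,\by\rangle_{\rm weighted}\leq -cN|\by|^2_{\rm layer}.
\]
\end{enumerate}
\end{definition}

By (i), the ghost values of a smooth solution are $O(h)$, so the closure is consistent with the zero inflow data of \eqref{eq:pde}. By (ii), each half-plane problem is stable, with control of its boundary values. The weights may differ from one side to another.

\subsection{Links}
We design closures on the coarse grid $\{1,\dots,N\}^2$. A \emph{site} is a component $\alpha$ together with a coarse grid point. Let $\bbS$ move the value at each site by $\bc_\alpha$, discarding what leaves the square.

A \emph{link} at a given side takes the value at a site which $\bbS$ would carry out across that side, multiplies it by a weight, and adds it to a site which $\bbS$ would fill from beyond that side. Both sites have the same tangential index. The rules for links are independent of $N$, and of the tangential index except possibly at the corners. All weights are nonnegative. We shall also use $\bbC^2$-valued components, that is, pairs of components with the same velocity; the weights are then matrices with nonnegative entries.

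Let $\bbB_1$ collect the links on the vertical sides and $\bbB_2$ those on the horizontal sides, and put
\[
\TN:=\bbS+\bbB_1+\bbB_2 .
\]
Each coarse point $(i,j)$ stands for the four fine points $\{2i-1,2i\}\times\{2j-1,2j\}$. With this identification we define
\begin{equation}\label{eq:G}
\GN:=\bbS\otimes\bbI\otimes\bbI+\bbB_1\otimes\Pi\otimes\bbI+\bbB_2\otimes\bbI\otimes\Pi,\qquad
\Pi:=\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
\end{equation}
For example, suppose that a link of weight $\beta$ joins the bottom row of a component $v$ to that of a component $u$. On the fine grid, the two bottom rows of $u$ then receive the ghost values $\pm\frac\beta2(v_{i,1}-v_{i,2})$.

\begin{lemma}[{\bf Links give admissible schemes}]\label{lem:links}
The scheme defined by \eqref{eq:G} is admissible, and $\GN$ is unitarily equivalent to
\begin{equation}\label{eq:split}
\TN\oplus(\bbS+\bbB_1)\oplus(\bbS+\bbB_2)\oplus\bbS .
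\end{equation}
Consequently $\|f(\GN)\|\geq\|f(\TN)\|$ for every entire $f$, $\|\GN^n\|=\|\TN^n\|$, and
\begin{equation}\label{eq:dominate}
\|(z\bbI-\GN)^{-1}\|\leq\Big\|\sum_{n\geq0}|z|^{-n-1}\TN^n\Big\|
\end{equation}
whenever the series converges.
\end{lemma}

\begin{proof}
The first term of \eqref{eq:G} is the shift by $2\bc_\alpha$ on the fine grid. The other two take a first difference in the normal direction and act as the identity in the tangential direction. This gives (i).

For (ii), fix a half-plane and let $\bbB$ be the link term of its side. Apply $2|ab|\leq|a|^2+|b|^2$ to every pair of points joined by the shift. Points of the layer occur in one pair and all other points in two. Hence the shift minus the identity contributes at most $-|y^\alpha|^2_{\rm layer}$ to $2\Real\langle(\GN-\bbI)\by,\by\rangle$ for each component. Give the incoming components weight $1$. The links then contribute at most
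\[
\tfrac12|\by_{\rm in}|^2_{\rm layer}+2\|\bbB\|^2|\by_{\rm out}|^2_{\rm layer},
\]
so the weight $1+2\|\bbB\|^2$ on the outgoing components gives (ii).

Diagonalizing the orthogonal projection $\Pi$ gives \eqref{eq:split}. The entries of the last three summands lie between $0$ and those of $\TN$, and the remaining assertions follow.
\end{proof}

\subsection{Tables}
The next closures let a ray do arithmetic as it bounces between the bottom and the left side.

\begin{definition}[{\bf Tables}]
A \emph{table} consists of a finite set $Q$ of states, numbers $a_q,b_q\in\bbN$ for $q\in Q$, and an injective partial map $\pi$ from $\{(q,d):1\leq d\leq a_q\}$ to $\{(q',d'):1\leq d'\leq b_{q'}\}$. It defines an injective partial map $F$ of $Q\times\bbN$ by
\[
F(q,\,a_qk+d)=(q',\,b_{q'}k+d')\qquad\text{if }\pi(q,d)=(q',d'),\quad k\geq0 .
\]
We call $x$ the \emph{value} of the configuration $(q,x)$.
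\end{definition}

To each state we attach a component $u^q$ with velocity $(-a_q,1)$ and a component $v^q$ with velocity $(b_q,-1)$. The links are
\begin{equation}\label{eq:table-links}
\begin{aligned}
&\text{left side:}&& u^q_{d,j}\to v^{q'}_{d',j}\quad\text{with weight }1,\quad\text{if }\pi(q,d)=(q',d'),\\
&\text{bottom:}&& v^q_{i,1}\to u^q_{i,1}\quad\text{with weight }\beta_q .
\end{aligned}
\end{equation}
Every site has at most one successor and at most one predecessor under $\TN$. The sites therefore split into disjoint \emph{paths} and \emph{cycles}, and $\TN$ is a weighted shift along each of them. The \emph{gain} from one site to a later one is the product of the weights in between.

Let $x=a_qk+d$ and $F(q,x)=(q',x')$. Then $\TN$ moves
\begin{equation}\label{eq:bounce}
u^q_{x,1}\ \xrightarrow{\ k\text{ steps}\ }\ u^q_{d,k+1}\ \longrightarrow\ v^{q'}_{d',k+1}\ \xrightarrow{\ k\text{ steps}\ }\ v^{q'}_{x',1}\ \longrightarrow\ u^{q'}_{x',1},
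\end{equation}
provided $x,x'\leq N$. One application of $F$ thus takes $2\lceil x/a_q\rceil$ steps.

\begin{example}[{\bf Doubling}]\label{ex:doubling}
Take one state, with $a=1$, $b=2$ and $\pi(1)=2$. Then $F(x)=2x$, and this takes $2x$ steps. We add mirror components $\bar u,\bar v$, which travel along the same paths backwards. The velocities of $u,v,\bar u,\bar v$ are $(-1,1)$, $(2,-1)$, $(1,-1)$, $(-2,1)$, and the links are
\begin{equation}\label{eq:doubling}
u_{1,j}\to v_{2,j},\quad \bar v_{2,j}\to\bar u_{1,j}\quad(\text{weight }1),\qquad
v_{i,1}\to u_{i,1},\quad \bar u_{i,1}\to\bar v_{i,1}\quad(\text{weight }\beta).
\end{equation}
There are no cycles. A $(u,v)$-path which contains a bottom link starts at $v_{1,(x+1)/2}$ for some odd $x$. As long as $2^ix\leq N$, it reaches $v_{2^ix,1}$ after
\begin{equation}\label{eq:times}
t_i=2^{i+1}x-\tfrac12(3x+1)\quad\text{steps},\qquad i=0,1,\dots.
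\end{equation}
It ends at a site $v_{i,j}$ with $i\geq N-1$ and $j\geq2$.
\end{example}

\subsection{The Runge-Kutta step}
With the CFL number $\lambda:=N\Delta t$ we have
\[
\PN=p(\GN),\qquad p(\zeta):=\Ps\big(\lambda(\zeta-1)\big).
\]

\begin{definition}[{\bf Damping}]\label{def:damping}
The pair $(\Ps,\lambda)$ \emph{damps to order $2r$} if $|p(e^{i\xi})|<1$ for $0<|\xi|\leq\pi$, and if for some $c_0>0$
\[
p(e^{i\xi})=\exp\big(i\lambda\xi-c_0\xi^{2r}+O(|\xi|^{2r+1})\big),\qquad \xi\to0 .
\]
\end{definition}

\emph{Every method \eqref{eq:RK} damps to order $2$ for all small $\lambda>0$.} Indeed, for $z=\lambda(e^{i\xi}-1)$ we have $|z|^2=-2\lambda\Real z$ and $|\Ps(z)|^2=1+2\Real z+O(|z|^2)$, and Taylor expansion gives $c_0=\frac\lambda2\big(1+(2a_2-1)\lambda\big)$. For the classical methods RK1--RK4 every $0<\lambda<1$ will do, since $p$ then has positive coefficients. An example of order $2r$ is
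\begin{equation}\label{eq:pr}
p(\zeta)=\zeta^r-\tfrac12\big(-\tfrac14\big)^r(\zeta-1)^{2r},\qquad {\mathcal P}_{2r}(z)=p(1+z/r),\qquad\lambda=r,
\end{equation}
for which $p(e^{i\xi})=e^{ir\xi}\big(1-\frac12\sin^{2r}\frac\xi2\big)$.

Our lower bounds follow wave packets along paths. Let $\bbE$ be the forward shift on $\ell^2({\mathbb Z})$. For $\ell\geq2$, let $\phi_\ell$ be the unit vector proportional to $\sin(\pi k/\ell)$ for $0\leq k\leq\ell$ and zero elsewhere.

\begin{lemma}[{\bf Wave packets}]\label{lem:packet}
Let $(\Ps,\lambda)$ damp to order $2r$. For all integers $n,D\geq0$,
\begin{equation}\label{eq:packet}
\big|p(\bbE)^n\phi_\ell-\bbE^D\phi_\ell\big|\leq \frac{C}{\ell}\big(n^{1/(2r)}+|n\lambda-D|\big).
\end{equation}
Moreover, there is $C_1=C_1(p)$ with the following property. Suppose a path contains two disjoint stretches of $\ell$ consecutive sites, the second lying $D$ steps after the first. Suppose the gain from any site of the first to any site of the second is the same number or matrix $G$. If $\ell\geq C_1D^{1/(2r)}$, then
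\begin{equation}\label{eq:gain}
\|\PN^n\|\geq\tfrac12\|G\|\qquad\text{for } n=\lfloor D/\lambda\rfloor,\quad\text{and}\quad n\Delta t\leq D/N .
\end{equation}
\end{lemma}

\begin{proof}
On $[-\pi,\pi]$ we have $|p(e^{i\xi})|\leq1$ and $|p(e^{i\xi})-e^{i\lambda\xi}|\leq C\xi^{2r}$. Hence
\[
|p(e^{i\xi})^n-e^{iD\xi}|\leq\min(2,Cn\xi^{2r})+|n\lambda-D|\,|\xi|\leq C\big(n^{1/(2r)}+|n\lambda-D|\big)|e^{i\xi}-1| .
\]
Since $|(\bbE-\bbI)\phi_\ell|\leq\pi/\ell$, Parseval's identity gives \eqref{eq:packet}.

The block of $p(\TN)^n$ from the first stretch to the second is the corresponding block of $p(\bbE)^n$, tensored with $G$. Its norm is at least $\|G\|\,|\langle p(\bbE)^n\phi_\ell,\bbE^D\phi_\ell\rangle|$. By \eqref{eq:packet}, the last factor is at least $\frac12$ when $C_1$ is large.
\end{proof}

The lemma also holds for exact time integration, where $p(\zeta)=e^{\zeta-1}$ and $\lambda=r=1$.

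\section{The dissipative resolvent condition does not imply stability}

\subsection{Two resolvent bounds}
The RK step turns the Kreiss condition into its dissipative form.

\begin{lemma}\label{lem:transfer}
Let $(\Ps,\lambda)$ damp to order $2r$. There is $\eta=\eta(p)>0$ such that $p$ maps the closed unit disc into $\Omega_r$, and such that the following holds. If a matrix $\bbG$ satisfies \eqref{eq:Kreiss} with constant $K$, then $p(\bbG)$ satisfies \eqref{eq:D} with a constant which depends only on $K$ and $p$.
\end{lemma}

\begin{proof}
Let $\psi(w)=|w|+\eta|w-1|^{2r}$. For small $\eta$ we have $\psi\circ p<1$ on the unit circle, except at $\zeta=1$. Since $\psi\circ p$ is subharmonic, the same holds on the closed disc. Also, $p$ is injective on a disc $U$ about $1$, because $p'(1)=\lambda$. The open set $U\cup\{\psi\circ p<1\}$ contains a disc $|\zeta|<1+\epsilon$.

Let $z\notin\Omega_r$, and let $\zeta_1,\dots,\zeta_s$ be the roots of $p(\zeta)=z$, in order of increasing modulus. They lie outside the closed unit disc, and only $\zeta_1$ can have modulus less than $1+\epsilon$. Factoring $z-p$ gives
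\[
\|(z\bbI-p(\bbG))^{-1}\|\leq \frac{CK^s}{|\zeta_1|-1}.
\]
For $z$ in a bounded set, $\dist(z,\Omega_r)\leq|p(\zeta_1)-p(\zeta_1/|\zeta_1|)|\leq C(|\zeta_1|-1)$. For large $z$ use the Neumann series, noting that $\|\bbG\|\leq4K$ by Cauchy's formula on $|\zeta|=2$.
\end{proof}

Next we show that a resolvent does not detect amplification which occurs rarely enough. Number the sites of a path $1,\dots,M$, and call some of its steps \emph{marked}. A set of marks is \emph{lacunary} if their positions $t_0<t_1<\dots$ satisfy
\begin{equation}\label{eq:lacunary}
t_i\leq C_02^i\tau,\qquad t_{i+1}-t_i\geq 2^i\tau/C_0\qquad\text{for some }\tau>0 .
\end{equation}

\begin{lemma}[{\bf Sparse amplification}]\label{lem:sparse}
Let $\bbT$ be a weighted shift along a path. Suppose its marks split into a lacunary set and a set which is lacunary for the reversed path; either may be empty. Suppose that every stretch with $\nu$ marks has gain of norm at most $C_02^{\gamma\nu}$, where $0\leq\gamma<\frac12$. Then
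\[
\Big\|\sum_{n\geq0}(1+\delta)^{-n-1}\bbT^n\Big\|\leq\frac{C(C_0,\gamma)}{\delta},\qquad\delta>0 .
\]
\end{lemma}

\begin{proof}
Consider the stretch from $k$ to $j=k+n$. If it contains the lacunary marks $t_i,\dots,t_{i'}$ with $i'>i$, then $k\leq C_02^i\tau$ and $n\geq2^{i'-1}\tau/C_0$. Thus $2^{i'-i}\leq Cn/k$. Arguing in the same way from the other end, with $j':=M+1-j$, we find
\begin{equation}\label{eq:entries}
\|(\bbT^n)_{jk}\|\leq C(1+n/k)^\gamma(1+n/j')^\gamma .
\end{equation}
In particular $\|\bbT^n\|\leq C(1+n)$, which settles the case $\delta\geq1$.

Let $\delta<1$. Put $f(k)=(\delta k)^{-\gamma}$ for $k\leq1/\delta$, and $f(k)=0$ otherwise. Since $1+n/k\leq(1+\delta n)\big(1+\frac1{\delta k}\big)$, the $(j,k)$ entry of the series has norm at most
\[
C\,\big(1+f(j')\big)\,e^{-\delta|j-k|/2}\,\big(1+f(k)\big).
\]
We have $|f|\leq C\delta^{-1/2}$, because $\gamma<\frac12$. So multiplication by $f$ has norm at most $C\delta^{-1/2}$ from $\ell^2$ to $\ell^1$, and from $\ell^\infty$ to $\ell^2$. The kernel $e^{-\delta|j-k|/2}$ has norm at most $C/\delta$ on $\ell^2$, at most $C\delta^{-1/2}$ from $\ell^1$ to $\ell^2$ and from $\ell^2$ to $\ell^\infty$, and at most $1$ from $\ell^1$ to $\ell^\infty$. Each of the four resulting terms therefore has norm at most $C/\delta$.
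\end{proof}

\subsection{The sharp rate of growth}

\begin{theorem}[{\bf Growth under the dissipative resolvent condition}]\label{thm:resolvent}
Every matrix $\bbP$ which satisfies \eqref{eq:D} obeys
\begin{equation}\label{eq:upper}
\|\bbP^n\|\leq C(r,\eta)\,K\,n^{1-\frac1{2r}},\qquad n\geq1 .
\end{equation}
Conversely, for each $0<\gamma<\frac12$ there is an admissible scheme with four components which satisfies \eqref{eq:Kreiss-L} and has the following properties, whenever $(\Ps,\lambda)$ damps to order $2r$.
\begin{enumerate}
\item[(a)] $\PN$ satisfies \eqref{eq:D} with $\eta=\eta(p)$ and a constant $K_\gamma$ independent of $N$. Moreover, $K_\gamma\to1$ as $\gamma\to0$.
\item[(b)] $\displaystyle\max_{n\Delta t\leq8}\|\PN^n\|\geq c\,N^{2\gamma\left(1-\frac1{2r}\right)}$.
\end{enumerate}
\end{theorem}

In (b) we have $n\leq CN$. Taking the method \eqref{eq:pr} and $\gamma$ close to $\frac12$, we see that the exponent in \eqref{eq:upper} cannot be lowered, even for admissible schemes. Also, \eqref{eq:D} of order $2$ implies \eqref{eq:D} of every higher order, with the same $K$ and a smaller $\eta$. So every method \eqref{eq:RK} at a small CFL number gives a counterexample for every $r$.

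\begin{proof}
The function $\psi$ of Lemma \ref{lem:transfer} is Lipschitz on $|z|\leq2$. Hence $\dist(z,\Omega_r)\geq c\big(|z|-1+|z-1|^{2r}\big)$ for $1<|z|\leq2$. Cauchy's formula on the circle $|z|=1+1/n$ gives
\[
\|\bbP^n\|\leq CK\int_{-\pi}^{\pi}\frac{\textnormal{d}\xi}{n^{-1}+\xi^{2r}}\leq CKn^{1-\frac1{2r}} .
\]

For the converse, take Example \ref{ex:doubling} with $\beta=2^\gamma$. On the right side of the square add the links
\[
v_{i,j}\to\bar v_{i,j}\quad\text{with weight }1,\qquad i\in\{N-1,N\},\quad j\geq2 .
\]
They join the end of a $(u,v)$-path to the start of its mirror image. A ray now bounces away from the corner, turns back at the right side, and retraces its route. It is amplified by $2^\gamma$ at each contact with the bottom, in both directions.

(a) Mark the bottom links. By \eqref{eq:times}, the marks on the outward half of a path are lacunary with $\tau=x$ and $C_0=2$. Those on the return half are lacunary for the reversed path. By Lemma \ref{lem:sparse} and \eqref{eq:dominate}, $\GN$ satisfies the Kreiss condition uniformly in $N$. This gives \eqref{eq:Kreiss-L}, since $|1+z/N|-1\geq\Real z/N$. By Lemma \ref{lem:transfer} it also gives \eqref{eq:D}.

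To estimate the constant, write $\GN(\gamma)$ for $\GN$. Let $\bbW$ be the diagonal matrix whose entry at a site is $2^\nu$, where $\nu$ is the number of marks preceding it. Then
\[
\big(z\bbI-p(\GN(\gamma))\big)^{-1}=\bbW^\gamma\big(z\bbI-p(\GN(0))\big)^{-1}\bbW^{-\gamma}.
\]
The right-hand side is entire in $\gamma$, and its norm depends only on $\Real\gamma$. Since $\GN(0)$ is a contraction, von Neumann's inequality bounds this norm by $1/\dist(z,\Omega_r)$ at $\gamma=0$. By the three lines theorem, we may take $K_\gamma=(K_{1/4})^{4\gamma}$ for $\gamma\leq\frac14$.

(b) Let $2^m\leq N<2^{m+1}$, and consider the path through $u_{1,1}$. By \eqref{eq:times} it has fewer than $8N$ steps. Let $k$ be the least integer with $2^k\geq C_1(8N)^{1/(2r)}$; then $k\leq m$ for large $N$. As first stretch take the ray from $u_{2^k,1}$ to $u_{1,2^k}$, which has $2^k$ sites. As second stretch take its mirror image. There are $2(m-k)$ bottom links between them, so $G=2^{2\gamma(m-k)}$. Now \eqref{eq:gain} gives (b).
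\end{proof}

\begin{remark}[{\bf The constant $K=1$}]
If \eqref{eq:D} holds with $K=1$, then the numerical radius of $\PN$ is at most $1$, and hence $\|\PN^n\|\leq2$; see \cite[\S3.2]{Tad2023}. By part (a), this conclusion is lost for every $K>1$. We also note that Lemma \ref{lem:packet} gives $\max_{t\leq8}\|e^{t\LN}\|\geq cN^\gamma$. The instability is thus already present in the semi-discrete scheme, where \eqref{eq:Kreiss-L} fails to detect it.
\end{remark}

\subsection{The standard upwind scheme}
The same mechanism works for a scheme which damps every nonconstant Fourier mode, if the reflections are made part of the differential problem. Consider, in the unit square,
\begin{equation}\label{eq:osher}
\begin{gathered}
u_t-u_{x_1}+u_{x_2}=0,\qquad v_t+2v_{x_1}-v_{x_2}=0,\\
v=u/\sqrt2\ \text{ at }x_1=0,\qquad u=\beta v\ \text{ at }x_2=0,
\end{gathered}
\end{equation}
with zero inflow data on the other two sides. On the $N\times N$ grid, upwind differencing gives $\LN=N\bbA$, where for $\bw=(u,v)$
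\[
(\bbA\bw)_{ij}=\big(u_{i+1,j}+u_{i,j-1}-2u_{ij},\ \ 2v_{i-1,j}+v_{i,j+1}-3v_{ij}\big).
\]
The ghost values are $v_{0,j}=u_{1,j}/\sqrt2$, $u_{i,0}=\beta v_{i,1}$ and $u_{N+1,j}=v_{i,N+1}=0$.

\begin{proposition}[{\bf Standard upwind differences}]\label{prop:upwind}
Let $1<\beta\leq\sqrt{9/8}$, and let $(\Ps,\lambda)$ damp to order $2r$, where now $\lambda=3N\Delta t$. Then this scheme satisfies \eqref{eq:Kreiss-L} and \eqref{eq:D} uniformly in $N$, but $\max_{n\Delta t\leq2}\|\PN^n\|\to\infty$ as $N\to\infty$.
\end{proposition}

\begin{proof}
Weight $u$ and $v$ by positive grid functions $f$ and $g$. The inequality $2|ab|\leq|a|^2+|b|^2$ gives
\[
\begin{split}
2\Real\langle\bbA\bw,\bw\rangle_{f,g}\leq{}&\sum_{i,j}|u_{ij}|^2(f_{i-1,j}+f_{i,j+1}-2f_{ij})+\sum_{i,j}|v_{ij}|^2(2g_{i+1,j}+g_{i,j-1}-3g_{ij})\\
&+\sum_j|u_{1j}|^2(g_{1j}-f_{0j})+\sum_i|v_{i1}|^2(\beta^2f_{i1}-g_{i0}).
\end{split}
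\]
Let $\rho=i+j$. We use two pairs of weights, and for both of them the boundary sums are nonpositive.

The first pair is $f=1/\ell$, $g=1/\ell'$, with $\ell=4i+5j+40$ and $\ell'=3i+5j+40$. The two interior coefficients are
\[
\frac{40-\ell}{\ell(\ell-4)(\ell+5)}\qquad\text{and}\qquad\frac{45-\ell'}{\ell'(\ell'+3)(\ell'-5)},
\]
so $\Real\langle\bbA\bw,\bw\rangle_{f,g}\leq-c|\bw/\rho|^2$. The second pair is $f=1$, $g=(2i+j)/(i+2j)\in[\frac12,2]$. It gives $\Real\langle\bbA\bw,\bw\rangle_{f,g}\leq C|\bw|\,|\bw/\rho|$.

Let $(z\bbI-\bbA)\bw=\bF$ with $\Real z>0$. The first weights are $O(1/\rho)$, so the first estimate yields $|\bw/\rho|\leq C|\bF|$. The second then yields $(\Real z)|\bw|\leq C|\bF|$. This is \eqref{eq:Kreiss-L}. The matrix $\bbG=\bbI+\bbA/3$ has nonnegative entries and no real eigenvalue greater than $1$, so its spectral radius is at most $1$. Hence
\[
\|(z\bbI-\bbG)^{-1}\|\leq\|(|z|\bbI-\bbG)^{-1}\|\leq \frac{C}{|z|-1},
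\]
and Lemma \ref{lem:transfer} gives \eqref{eq:D} for $\PN=p(\bbG)$.

Now fix $k$. Solve \eqref{eq:osher} with initial data $v=0$ and $u$ smooth, supported in a very small interior disc centered on the line $x_1+x_2=2^{-k-1}$. A reflection at the left side preserves the $L^2$-norm, and one at the bottom multiplies it by $\beta$. At some time $t<2$ the packet has made $k$ reflections at the bottom. Until then the solution is smooth, and it vanishes near the corners and near the other two sides.

Let $\by(t)$ be its restriction to the grid, measured in the discrete $L^2$-norm. The truncation error is $O(1/N)$ in the interior and $O(1)$ at the boundary points, so $\LN\by=\dot\by+O(N^{-1/2})$. Likewise $\LN\dot\by=O(1)$. Thus $(\Delta t\,\LN)^2\by=O(N^{-3/2})$, and
\[
\by(t+\Delta t)=\PN\by(t)+O(N^{-3/2}).
\]
Summing over $O(N)$ steps gives $\liminf_N\max_{n\Delta t\leq2}\|\PN^n\|\geq\beta^k$. Since $k$ is arbitrary, the proof is complete.
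\end{proof}

\section{A stable scheme without a symmetrizer}

We return to admissible schemes. A different closure for the four components of Example \ref{ex:doubling} separates stability from the symmetrizer criteria.

\begin{theorem}[{\bf Stability without a uniform symmetrizer}]\label{thm:no-symmetrizer}
There is an admissible scheme with four components such that $\|e^{t\LN}\|\leq2$ for all $t\geq0$, and such that the following holds whenever $(\Ps,\lambda)$ damps to some order. The RK scheme is stable. However, every $\HN>0$ which satisfies $\PN^*\HN\PN\leq\HN$, or \eqref{eq:negative}, or \eqref{eq:range}, has
\[
\|\HN\|\cdot\|\HN^{-1}\|\geq c\log N .
\]
\end{theorem}

\begin{proof}
Take Example \ref{ex:doubling} with $\beta=1$, and add the bottom links $v_{i,1}\to\bar v_{i,1}$ with weight $1$. At each contact with the bottom, an outward ray now sends a copy of itself back along its route.

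\emph{Step 1. Stability.} Let $\omega_0,\omega_1,\dots$ be the sites of a $(u,v)$-path which meets the bottom, and let $\bar\omega_k$ be their mirror images. The new links are $\omega_{t_i}\to\bar\omega_{t_i}$, with $t_i$ given by \eqref{eq:times}. Thus $\TN^n$ is a partial isometry plus a block with entries
\begin{equation}\label{eq:foguel}
\langle\TN^n\omega_k,\bar\omega_j\rangle=\#\{i:\ j,k\leq t_i,\ \ j+k+n=2t_i+1\}.
\end{equation}
For given $k$ and $n$, a contributing index satisfies $t_i\leq k+n-1\leq2t_i$. Since $t_{i+1}>2t_i$, there is at most one. So the block has at most one entry $1$ in each column and, by symmetry, in each row. It follows that $\|\GN^n\|=\|\TN^n\|\leq2$, and therefore $\|e^{t\LN}\|\leq2$.

By Thom\'ee's theorem \cite{Tho1965}, the conditions of Definition \ref{def:damping} imply that the sums of the absolute values of the coefficients of $p^n$ are bounded in $n$. Hence $\PN=p(\GN)$ is stable.

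\emph{Step 2. A test polynomial.} Let $m=\lfloor\frac15\log_2N\rfloor$ and $\nu_i=2^{i+3}-7$, so that $\nu_{i+1}>2\nu_i$. Following Fournier \cite{Fou1974}, define functions on the unit circle by $A_0=1$, $B_0=0$ and
\[
A_{i+1}=A_i-m^{-1/2}\zeta^{\nu_i}\overline{B_i},\qquad B_{i+1}=B_i+m^{-1/2}\zeta^{\nu_i}\overline{A_i}.
\]
Then $|A_i|^2+|B_i|^2=(1+1/m)^i$. By induction, the terms added at step $i\geq1$ have frequencies in $[\nu_i-\nu_{i-1},\nu_i]$, above all earlier ones, and $A_i$ has constant term $1$. So $g:=B_m=\sum_\nu g_\nu\zeta^\nu$ is a polynomial of degree less than $2^{m+2}$, with
\[
\max_{|\zeta|\leq1}|g|\leq\sqrt e,\qquad g_{\nu_i}=m^{-1/2}\quad(0\leq i<m).
\]
By Cauchy-Schwarz, $\sum_\nu|g_\nu|\leq C2^{m/2}$.

\emph{Step 3. A lower bound.} Choose an odd $x$ with $2^{-m}N<x\leq2^{1-m}N$. Then $x>2^{4m}$, and the corresponding path meets the bottom exactly at $t_0,\dots,t_{m-1}$. Let $\phi=\phi_{t_0}$, where $t_0=(x-1)/2$, and put
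\[
n_0=\lfloor x/(2\lambda)\rfloor,\qquad f(\zeta)=g\big(p(\zeta)^{n_0}\big),\qquad \phi^{(\nu)}=\bbE^{\lceil\nu x/2\rceil}\phi .
\]
The vectors $\phi^{(\nu)}$ have disjoint supports. For $\nu<2^{m+2}$, estimate \eqref{eq:packet} gives
\[
|p(\bbE)^{\nu n_0}\phi-\phi^{(\nu)}|\leq C\,\frac{(\nu x)^{1/2}+\nu+1}{x}\leq C2^{-3m/2}.
\]
Hence $\langle f(\bbE)\phi,\phi^{(\nu_i)}\rangle=m^{-1/2}+O(2^{-m})$.

Now $\phi(t_0-j)=\phi(j)$ and $2t_i+1-t_0=\lceil\nu_ix/2\rceil$. Therefore \eqref{eq:foguel} gives
\[
\Big\langle f(\TN)\sum_k\phi(k)\omega_k,\ \sum_j\phi(j)\bar\omega_j\Big\rangle=\sum_{i<m}\langle f(\bbE)\phi,\phi^{(\nu_i)}\rangle=\sqrt m+O(m2^{-m}).
\]
We conclude that
\begin{equation}\label{eq:not-pb}
\|g(\PN^{n_0})\|\geq c\sqrt{\log N}.
\end{equation}

\emph{Step 4. Symmetrizers.} If $\PN$ is an $\HN$-contraction, von Neumann's inequality bounds the $\HN$-norm of $g(\PN^{n_0})$ by $\sqrt e$. If \eqref{eq:range} holds, this norm is at most $(1+\sqrt2)\sqrt e$, since the numerical range is a $(1+\sqrt2)$-spectral set \cite{CP2017}. In both cases the claim follows from \eqref{eq:not-pb}. If \eqref{eq:negative} holds, then $e^{\LN/N}$ is an $\HN$-contraction, and we apply Step 3 with $p(\zeta)=e^{\zeta-1}$.
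\end{proof}

\section{Stability is undecidable}

So far, the resolvent tests accept unstable schemes and the symmetrizer tests reject stable ones. We now show that no algorithmic test avoids both errors. Fix a standard enumeration $M_1,M_2,\dots$ of Turing machines, each started on a blank tape.

\begin{theorem}[{\bf The halting problem in a boundary closure}]\label{thm:undecidable}
For each $\sigma\in\{1,2\}$ there are a system \eqref{eq:pde} and a family of admissible schemes $\LN(\theta)$, $0\leq\theta\leq1$, for that system. The closure coefficients are affine functions of $\theta$ with rational coefficients. Whenever $(\Ps,\lambda)$ damps to order $2r$, the following holds.
\begin{enumerate}
\item[(a)] If $M_k$ does not halt and $\theta=10^{-k}$, then $\LN$ is negative and the RK scheme is strongly stable, with a symmetrizer $\bbI\leq\HN\leq11\,\bbI$.
\item[(b)] If $M_k$ halts and $\theta=10^{-k}$, then there is $c=c(k,p)>0$ such that for all large $N$
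\[
\max_{n\Delta t\leq1}\|\PN^n\|\geq\begin{cases}e^{cN},&\sigma=1,\\ cN^{1/15},&\sigma=2.\end{cases}
\]
\item[(c)] If $\sigma=2$, then \eqref{eq:Kreiss-L} and \eqref{eq:D} hold with constants independent of $N$ and of $\theta\in[0,1]$.
\end{enumerate}
\end{theorem}

The scheme runs all the machines at once, on different rays, and $\theta$ selects the one whose halting is amplified. The computation is supplied by the following lemma, which is proved in the appendix. Given a table with a distinguished state $q_*$, we say that $x$ \emph{returns} if the $F$-orbit of $(q_*,x)$ meets the state $q_*$ again. The orbit up to the first return is the \emph{circuit} of $x$.

\begin{lemma}\label{lem:table}
Let $E\subset\bbN$ be recursively enumerable and let $\sigma\in\{1,2\}$. There is a table with two distinguished states, $q_*$ and $q_\#$, with the following properties.
\begin{enumerate}
\item[(i)] If $x$ returns, its circuit ends at $(q_*,\sigma x)$, and the number $m(x)$ of its visits to $q_\#$ belongs to $E$. Every element of $E$ equals $m(x)$ for some odd $x$ which returns.
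\item[(ii)] $x$ returns if and only if $2x$ does. In that case $m(2x)=m(x)$, and the values along the circuit of $2x$ are twice those along the circuit of $x$.
\item[(iii)] If $\sigma=2$ and $x$ is odd, then $(q_*,x)$ is not in the range of $F$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:undecidable}]
Apply the lemma to $E=\{10^k:\ M_k\text{ halts}\}$. Use the links \eqref{eq:table-links} with $\bbC^2$-valued components. All weights are the identity, except for
\[
\beta_{q_\#}=\begin{bmatrix}1-\theta&0\\ \theta&1-\theta\end{bmatrix},\qquad
\beta_{q_*}=\begin{bmatrix}0&3\\0&0\end{bmatrix}.
\]
The scheme is admissible by Lemma \ref{lem:links}. Mark the bottom links of $q_*$. Since $\|\beta_{q_\#}\|\leq(1-\theta)+\theta$, every unmarked weight is a contraction.

By \eqref{eq:bounce}, a ray performs one circuit between two consecutive marks. It meets $q_\#$ exactly $m$ times on the way, for some $m\in E$, and
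\begin{equation}\label{eq:circuit-gain}
\beta_{q_*}\beta_{q_\#}^{\,m}\,\bfe_1=g_m\bfe_1,\qquad g_m:=3m\theta(1-\theta)^{m-1},\qquad\bfe_1=(1,0)^\top .
\end{equation}
As a function of $\theta$, $g_m$ is largest at $\theta=1/m$. Its maximum $3(1-1/m)^{m-1}$ decreases to $3/e$ as $m$ grows. Since $m\geq10$, and since $g_m\leq3m\theta\min(1,e^{1-m\theta})$, we have
\begin{equation}\label{eq:g-values}
\begin{aligned}
g_m&\leq3(0.9)^9<2^{1/4}&&\text{for all }\theta\in[0,1],\\
g_m&>1.1&&\text{if }m\theta=1,\\
g_m&\leq0.3&&\text{if }m\theta\leq0.1\text{ or }m\theta\geq10 .
\end{aligned}
\end{equation}

(a) Here $10^k\notin E$, so $g_m\leq0.3$ for every $m\in E$. Given a site $\omega$ and $\bw\in\bbC^2$, transport $\bw$ from $\omega$ until just before the next mark, and let $l_\omega(\bw)$ be its second coordinate there. If no mark lies ahead, let $l_\omega=0$. Define
\[
|\bw|^2_\omega:=|\bw|^2+10\,|l_\omega(\bw)|^2,\qquad\text{so that}\qquad|\bw|^2\leq|\bw|_\omega^2\leq11|\bw|^2 .
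\]
An unmarked step does not increase the first term and preserves the second. Just before a mark, the squared norm of $\bw=(w_1,w_2)$ is at least $11|w_2|^2$. Just after it, the vector is $3w_2\bfe_1$. By \eqref{eq:circuit-gain}, its squared norm is at most $\big(9+10\cdot(0.3)^2\big)|w_2|^2$.

Every step is therefore a contraction, and distinct sites have distinct successors. So all four summands of \eqref{eq:split} are contractions for the norm $\big(\sum_\omega|\bw_\omega|^2_\omega\big)^{1/2}$. This defines $\HN$, with $\bbI\leq\HN\leq11\,\bbI$, for which $\GN$ is a contraction. Then \eqref{eq:negative} holds, and $p(\GN)$ is an $\HN$-contraction by von Neumann's inequality.

(c) Let $\sigma=2$. A cycle contains no mark, because the value doubles from one mark to the next. Hence $\TN$ is a contraction on every cycle. On a path with at most one mark, its powers have norm at most $3$.

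Consider a path with at least two marks. By (i)--(iii), it is part of the following path in the infinite quadrant. For some odd $x$ which returns, that path begins with the ray ending at $v^{q_*}_{x,1}$, which has at most $x$ sites. It then performs the circuits of $x,2x,4x,\dots$. Let $\tau\geq x$ be the sum of the values along the circuit of $x$, omitting the last one, and let $a=\max_qa_q$. By \eqref{eq:bounce} and (ii),
\begin{equation}\label{eq:duration}
\text{the circuit of $2^ix$ takes between $2^{i+1}\tau/a$ and $2^{i+1}\tau$ steps.}
\end{equation}
So the marks are lacunary, with $C_0$ depending only on the table. This remains true for any part of the path, with $\tau$ multiplied by a power of $2$.

By \eqref{eq:circuit-gain} and \eqref{eq:g-values}, a stretch with $\nu\geq1$ marks has gain of norm at most $3g_m^{\nu-1}\leq3\cdot2^{\nu/4}$. Lemma \ref{lem:sparse} and \eqref{eq:dominate} now give the Kreiss condition for $\GN$, uniformly in $N$ and $\theta$. As in Theorem \ref{thm:resolvent}, this implies \eqref{eq:Kreiss-L} and \eqref{eq:D}.

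(b) Fix an odd $x$ which returns, with $m(x)=10^k$. Then $g:=g_{m(x)}>1.1$.

Let $\sigma=1$. For fixed $i$ and all large $N$, the circuit of $2^ix$ gives a cycle of $\TN$ whose length $\ell$ does not depend on $N$. By \eqref{eq:circuit-gain}, $\zeta=g^{1/\ell}>1$ is an eigenvalue of $\TN$. Choose $i$ so large that $p(\zeta)>1$, which is possible since $p(1)=1$ and $p'(1)>0$. Then $\|\PN^n\|\geq p(\zeta)^n$, and we take $n=\lfloor N/\lambda\rfloor$.

Let $\sigma=2$, with $\tau$ and $a$ as above. Let $i_1$ be the least integer with $2^{i_1}x/a\geq C_1N^{1/2}$, and let $i_2$ be the greatest integer with $2^{i_2+1}\tau\leq N$. Then $i_2-i_1\geq\frac12\log_2N-C$. By \eqref{eq:duration}, the path stays in the square up to $u^{q_*}_{2^{i_2}x,1}$ and gets there in at most $N$ steps. Apply Lemma \ref{lem:packet} to the ray starting at $u^{q_*}_{2^{i_1}x,1}$, and to an equally long initial part of the ray starting at $u^{q_*}_{2^{i_2}x,1}$. The gain between them has norm at least $g^{i_2-i_1}$. This is at least $cN^{1/15}$, because $\frac12\log_21.1>\frac1{15}$.
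\end{proof}

\begin{corollary}[{\bf There is no complete stability test}]
Fix an explicit RK method and a CFL number at which it damps, for example RK4 with $0<\lambda<1$. For either family of Theorem \ref{thm:undecidable}, no algorithm decides from a rational $\theta\in[0,1]$ whether the RK scheme is stable. The same holds for strong stability and for negativity of $\LN$. For the family with $\sigma=1$, it also holds for the Kreiss condition \eqref{eq:Kreiss}, and for the condition that every $\PN$ have spectral radius at most $1$.
\end{corollary}

\begin{proof}
At $\theta=10^{-k}$, each of these properties holds if and only if $M_k$ does not halt.
\end{proof}

\begin{remark}
The set of stable parameters has infinitely many connected components, since infinitely many machines halt and infinitely many do not. So even for this one stencil, stability is not described by finitely many polynomial equations and inequalities in the coefficients. Moreover, the non-halting machines cannot be listed by an algorithm. Hence any sufficient condition for stability which is verified by a finite computation must miss some stable members of the family. This applies to every algorithmic search for the symmetrizer in \eqref{eq:negative}, although for those members a symmetrizer with condition number at most $11$ exists.
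\end{remark}

\appendix
\section{A table for a recursively enumerable set}

We prove Lemma \ref{lem:table}. The idea of recording the history of a computation and then undoing it is due to Bennett \cite{Ben1973}. It was adapted to counter machines by Morita \cite{Mor1996}.

\smallskip\noindent
{\bf Counter machines.} A counter machine has finitely many states, finitely many counters $n_1,n_2,\ldots\geq0$, and instructions numbered $1,\dots,J$. Instruction $j$ applies in a given state, under conditions of the form $n_i=0$ or $n_i\geq1$. It adds a fixed vector to the counters, keeping them nonnegative, and passes to a state $q(j)$. At most one instruction applies to each configuration, and none applies in the state $q_{\rm halt}$.

We use the following classical fact \cite{Min1967}. For every recursively enumerable $E$ there is a counter machine which, started in the state $q_{\rm start}$ with $n_1=m$ and all other counters zero, reaches $q_{\rm halt}$ if and only if $m\in E$.

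\smallskip\noindent
{\bf An injective machine.} Add counters $n_0,\kappa,\kappa'$. Add states $q_*$, $q_\#$, a state $A_j$ for each instruction, and a state $B_q$ for each original state $q$. Replace the instructions by the following rules.
\[
\begin{array}{lll}
\text{transition}&\text{condition}&\text{action}\\ \hline
q_*\to q_\#& n_0\geq1,\text{ all other counters }0& n_0-1,\ n_1+1\\
q_\#\to q_\#& n_0\geq1,\ n_1\geq1& n_0-1,\ n_1+1\\
q_\#\to q_{\rm start}& n_0=0,\ \kappa=0&\text{none}\\
q\to A_j&\text{instruction $j$ applies},\ \kappa'=0&\text{that of instruction }j\\
A_j\to A_j&\kappa\geq1&\kappa-1,\ \kappa'+1\\
A_j\to B_{q(j)}&\kappa=0&\kappa+j\\
B_q\to B_q&\kappa\geq1,\ \kappa'\geq1&\kappa+J,\ \kappa'-1\\
B_q\to q&\kappa\geq1,\ \kappa'=0&\text{none}
\end{array}
\]
Start in $q_*$ with $n_0=m\geq1$ and all other counters zero. The new machine visits $q_\#$ exactly $m$ times, moving $m$ into $n_1$. It then follows the original machine, replacing $\kappa$ by $J\kappa+j$ after instruction $j$.

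Its transition map $\Phi_0$ is injective, because a configuration determines the rule which produced it. In the state $q_\#$ this is decided by whether $n_1=1$, in $A_j$ by whether $\kappa'=0$, and in an original state by whether $\kappa=0$. In the state $B_q$, the previous state was $A_\kappa$ if $\kappa\leq J$, and $B_q$ otherwise. No rule enters $q_*$, and none leaves $q_{\rm halt}$.

\smallskip\noindent
{\bf One integer for all counters.} Assign distinct odd primes to the counters, and read the counters as the exponents of these primes in $x\in\bbN$. Then $\Phi_0$ becomes an injective \emph{multiplier map}. By this we mean a partial map of configurations $(q,x)$ for which there is a modulus $\mu$ with the following property. On each class
\[
\{(q,\mu k+d):\ k\geq0\},\qquad1\leq d\leq\mu,
\]
it is either undefined, or has the form $(q,x)\mapsto(q',\rho x)$ with a fixed state $q'$ and a fixed rational $\rho>0$. The numbers $\rho d$ and $\rho\mu$ are then integers, and the image of the class is a full class modulo $\rho\mu$. Hence the inverse of an injective multiplier map is again a multiplier map.

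Take a second copy $\bar q$ of every state. Let $\Phi$ act as $\Phi_0$ on the first copy and as $\Phi_0^{-1}$ on the second, and set
\[
\Phi(q_{\rm halt},x)=(\bar q_{\rm halt},x),\qquad\Phi(\bar q_*,x)=(q_*,\sigma x).
\]
This is an injective multiplier map. The orbit of $(q_*,x)$ returns to $q_*$ if and only if it reaches $q_{\rm halt}$, after which it retraces its steps to $(\bar q_*,x)$. That happens exactly when $n_0\in E$ and all other counters of $x$ vanish. The counters do not depend on the power of $2$ in $x$. Thus $\Phi$ has properties (i)--(iii).

\smallskip\noindent
{\bf The table.} Let $\mu$ be a modulus for $\Phi$, and let $\mu'$ be a common multiple of all the numbers $\rho\mu$. For the states of $\Phi$ put $a_q=\mu$ and $b_q=\mu'$. For each class $(q,d)$ on which $\Phi(q,x)=(q',\rho x)$, add two new states $e,e'$ with
\[
a_e=b_e=\mu,\qquad a_{e'}=\mu',\qquad b_{e'}=\rho\mu,
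\]
and define
\[
\pi(q,d)=(e,d),\qquad\pi(e,d)=(e',\rho d),\qquad\pi(e',d')=(q',d').
\]
In the last rule, $d'$ runs over the numbers $1\leq d'\leq\mu'$ with $d'\equiv\rho d\pmod{\rho\mu}$. The map $\pi$ is injective because $\Phi$ is. The resulting $F$ carries out each step of $\Phi$ in three steps,
\[
(q,x)\mapsto(e,x)\mapsto(e',\rho x)\mapsto(q',\rho x).
\]
A configuration in one of the states of $\Phi$ lies in the range of $F$ only if it lies in the range of $\Phi$. Hence $F$ inherits (i)--(iii), and Lemma \ref{lem:table} follows.\hfill$\square$

\end{document}
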